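\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\wh}{\widetilde{h}}
\newcommand{\hvartheta}{\widehat{\vartheta}}
\newcommand{\tvartheta}{\widetilde{\vartheta}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bbone}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
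\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
 {\bfseries\Large A converse of the H\'ajek--Le Cam theorem}\\[2mm]
 {\bfseries\Large for one-parameter LAQ models, and the critical points}\\[2mm]
 {\bfseries\Large of linear stochastic delay equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62B15, 62F12, 62C15, 62C20, 34K50.}
\footnote{\textit{Key words and phrases\/}: local asymptotic quadraticity; local asymptotic mixed normality; local asymptotic minimax bound; admissibility; unit root; stochastic differential equations; time delay.}

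\begin{abstract}
The statistical model given by the equation
\[
 \dd X(t)=\vartheta\int_{[-r,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t),\qquad t\geq0,
\]
is known to be locally asymptotically quadratic (LAQ) at the critical values of $\vartheta$. We ask whether efficient estimation is possible at such points. For an arbitrary LAQ family with one real parameter, we prove that an estimator whose error, normalized by the observed information, is asymptotically standard normal under all local alternatives exists if and only if the family is locally asymptotically mixed normal (LAMN). If the limiting information $J$ satisfies $\PP(J\leq\varepsilon)=\oo(\sqrt\varepsilon)$, then LAMN is also equivalent to the sharpness of the Gaussian local minimax bound for all bounded bowl-shaped losses, and here $\oo$ cannot be replaced by $\OO$. At a critical point of the delay equation the bound is attained for no such loss, except in an explicit tangential case. The same negative conclusion holds at the unit root of the Gaussian AR(1) model. We compute the integrated excess risk of every estimator in the critical limit experiments, and we determine the critical points at which the maximum likelihood estimator is locally asymptotically inadmissible under squared error.
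\end{abstract}

\section{Introduction}

Let $a\neq0$ be a known finite signed measure on $[-r,0]$, let $X_0$ be a fixed continuous function, and let $W$ be a standard Wiener process. We wish to estimate $\vartheta\in\RR$ from the path $(X(t))_{t\in[-r,T]}$ of the solution of
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t)=\vartheta\int_{[-r,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t), & t\geq0,\\
  X(t)=X_0(t), & t\in[-r,0].
 \end{cases}
\end{equation}
Gushchin and K\"uchler \cite{GK} found, in a model with two point masses, that the local behaviour of the likelihood depends on the position of the characteristic roots. Benke and Pap treated \eqref{SDDE} for the Lebesgue measure in \cite{BP15} and for general $a$ in \cite{BP}. Their classification can be read off from the meromorphic function
\begin{equation}\label{Ups}
 \Upsilon_\vartheta(z):=\frac{\widehat a(z)}{z-\vartheta\widehat a(z)},\qquad
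 \widehat a(z):=\int_{[-r,0]}\ee^{zu}\,a(\dd u).
\end{equation}
Let $v_\vartheta^*$ be the supremum of the real parts of its poles. The model is locally asymptotically normal (LAN) if $v_\vartheta^*<0$, and locally asymptotically quadratic (LAQ) if $v_\vartheta^*=0$. If $v_\vartheta^*>0$, then under further conditions it is locally asymptotically mixed normal (LAMN), or periodically so. We call $\vartheta$ \emph{critical} if $v_\vartheta^*=0$. The critical limit experiments are studied further in \cite{BP21}.

The purpose of such a classification is to identify the best estimators. Under LAN and LAMN this is achieved by the theorems of H\'ajek \cite{Haj}, Le Cam and Jeganathan \cite{Jeg82}; see Le Cam and Yang \cite{LY}. If the error is normalized by the square root of the observed information, then the local minimax risk for a bowl-shaped loss $\ell$ equals $\EE\ell(Z)$, where $Z$ is standard normal. In \eqref{SDDE} this value is attained by the maximum likelihood estimator (MLE).

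Much less is known under LAQ, even at the unit root of an AR(1) process; see Jeganathan \cite{Jeg95} for background. The closest earlier work is that of Greenwood and Wefelmeyer \cite{GW}. They showed that $\EE\ell(Z)$ remains a lower bound. They also observed that asymptotically centering estimators, such as the MLE, fail to attain it, and they recovered a sharp bound by passing to sequential sampling. Gushchin \cite{Gus} obtained optimality properties of centering estimators by means of information inequalities. This leaves open whether, for a fixed observation time, some other estimator attains the bound.

It turns out that with one real parameter LAMN is necessary, as well as sufficient, for an LAQ family to admit an estimator whose normalized error is asymptotically standard normal under all local alternatives. Under a sharp condition on the lower tail of the limiting information, LAMN is also equivalent to the sharpness of the minimax bound for all bounded bowl-shaped losses; see Theorem \ref{converse}. Theorem \ref{oneloss} deals with a single loss. For \eqref{SDDE} we obtain the following at every critical point. The bound is attained either for all these losses or for none, according to an explicit criterion (Theorem \ref{critical}). The excess risk, integrated over the local parameter, is given by an exact formula and is minimized by the MLE alone (Theorem \ref{sumrule}). Under ordinary squared error, on the other hand, the MLE is locally asymptotically inadmissible precisely at the one-sided points defined below (Theorem \ref{adm}). We do not determine the value of the minimax risk when it exceeds $\EE\ell(Z)$.

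The proofs rest on two observations. First, under a Laplace prior the posterior in a quadratic experiment is a shifted Gaussian law, up to an error which can be controlled under the single measure at the kink of the prior. Second, the laws of the normalized MLE under the local alternatives form a Radon transform, which can be inverted. The second step yields a relative of Lindley's theorem \cite{Lin} on fiducial and Bayesian inference. The idea of averaging coverage errors over the parameter is due to Woodroofe \cite{Woo}. Our use of large deviations to identify an estimator is in the spirit of Brown and Hwang \cite{BH}. The admissibility proof uses the method of Blyth \cite{Bly}, and the dichotomy in Theorem \ref{adm} is of the kind found by Brown \cite{Bro} for Gaussian means.

Let $\vartheta$ be critical. The function $\Upsilon_\vartheta$ has finitely many poles on $\ii\RR$. Let $m+1$ be their maximal order, let $\Lambda^*$ be the set of those of order $m+1$, and put
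\[
 \kappa_\lambda:=\lim_{z\to\lambda}(z-\lambda)^{m+1}\Upsilon_\vartheta(z)\neq0,\qquad\lambda\in\Lambda^*.
\]
Then $\kappa_{\overline\lambda}=\overline{\kappa_\lambda}$. In the notation of \cite{BP} we have $m=m_\vartheta^*$ and $\kappa_\lambda=m!\,c_{\vartheta,\lambda,m}$, because the function $P_{\vartheta,\lambda}(t)\ee^{\lambda t}$ of that paper is the residue of $\ee^{zt}\Upsilon_\vartheta(z)$ at $\lambda$. We say that
\begin{itemize}
\item $\vartheta$ is \emph{tangential} if $m=0$ and $\Re\kappa_\lambda=0$ for all $\lambda\in\Lambda^*$;
\item $\varsigma\in\{-1,1\}$ is a \emph{fading direction} if either $m=0$ and $\varsigma\Re\kappa_\lambda<0$ for all $\lambda\in\Lambda^*$, or $m=1$ and $\varsigma\kappa_\lambda\in(-\infty,0)$ for all $\lambda\in\Lambda^*$;
\item $\vartheta$ is \emph{one-sided} if it has a fading direction, which is then unique.
\end{itemize}
The poles of $\Upsilon_\vartheta$ are the solutions of $z/\widehat a(z)=\vartheta$. Hence for $m=0$ the number $\kappa_\lambda$ is the velocity $\dd\lambda/\dd\vartheta$ of the pole. In that case $\vartheta$ is tangential if all critical poles move tangentially to the imaginary axis, and one-sided if all of them cross it transversally in the same direction.

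\section{Radon--Nikodym derivatives and limit experiments}

Let $(\PP_{\theta,T})$ be a family of statistical experiments, where $\theta$ runs over an open subset of $\RR$ and $T\to\infty$ through the integers or the reals. Fix $\vartheta$ and a scaling $r_T>0$ with $r_T\to0$. Write $\PP_T^h:=\PP_{\vartheta+r_Th,T}$, with expectation $\EE_T^h$. The family is \emph{LAQ at $\vartheta$} if there are statistics $\Delta_T$ and $J_T\geq0$ such that, under $\PP_T^0$,
\begin{equation}\label{LAQ}
 \log\frac{\dd\PP_T^{h_T}}{\dd\PP_T^0}=h_T\Delta_T-\frac12h_T^2J_T+\oo_\PP(1)
\end{equation}
for every bounded family $(h_T)$, and $(\Delta_T,J_T)$ converges in law to a pair $(\Delta,J)$ with the following properties. The pair is defined on a probability space with measure $\QQ_0$, we have $J>0$ almost surely, and
\[
 \dd\QQ_h:=\exp\Bigl(h\Delta-\frac12h^2J\Bigr)\,\dd\QQ_0
\]
is a probability measure for every $h\in\RR$. We denote its expectation by $\EE_h$. The family is \emph{LAMN at $\vartheta$} if, in addition, $\Delta/\sqrt J$ is standard normal and independent of $J$ under $\QQ_0$. This holds if and only if the law of $J$ under $\QQ_h$ does not depend on $h$, since both statements mean that $\EE_0(\ee^{h\Delta}\mid J)=\ee^{h^2J/2}$ for all $h$.

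An estimator $\tvartheta_T$ will be written in the local form $\wh_T:=r_T^{-1}(\tvartheta_T-\vartheta)$. It may be randomized, and it may depend on the base point $\vartheta$. An \emph{estimator in the limit experiment} is a $[-\infty,\infty]$-valued random variable $\wh$ on a probability space carrying $(\Delta,J)$ as above. We put
\[
 \hh_T:=\Delta_T/J_T\quad(\text{and }\hh_T:=0\text{ if }J_T=0),\qquad \hh:=\Delta/J.
\]

Throughout, $Z$ is a standard normal variable and $\varphi$ is its density. Let $\cL$ be the class of bounded even functions $\ell\not\equiv0$ which are nondecreasing and left-continuous on $(0,\infty)$ and satisfy $\ell(0)=\ell(0+)=0$. These are the finite positive mixtures of the functions $\ell_z(t):=\bbone_{\{|t|>z\}}$, $z>0$, and we call them bounded bowl-shaped losses. We set $\ell(\pm\infty):=\|\ell\|:=\sup\ell$. The risk in the limit experiment and the local asymptotic minimax risk are
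\begin{gather*}
 R_\ell(\wh,h):=\EE_h\,\ell\bigl(\sqrt J\,(\wh-h)\bigr),\\
 \cM(\ell):=\lim_{L\to\infty}\liminf_{T\to\infty}\;\inf_{\wh_T}\,\sup_{|h|\leq L}\EE_T^h\,\ell\bigl(\sqrt{J_T}\,(\wh_T-h)\bigr).
\end{gather*}
The next statement is standard.

\begin{Lem}\label{transfer}
Assume LAQ. Let $T_n\to\infty$, and let $\wh_{T_n}$ be estimators. Then there are a subsequence and an estimator $\wh$ in the limit experiment such that, along the subsequence and whenever $h_n\to h$, the law of $(\Delta_{T_n},J_{T_n},\wh_{T_n})$ under $\PP_{T_n}^{h_n}$ converges weakly to the law of $(\Delta,J,\wh)$ under $\QQ_h$. In particular, for each $\ell\in\cL$ there is an $\wh$ with $\sup_hR_\ell(\wh,h)\leq\cM(\ell)$.
\end{Lem}

The first assertion follows from the compactness of $[-\infty,\infty]$, Prokhorov's theorem and Le Cam's third lemma. For the second, choose $T_n\geq n$ and estimators whose risk is at most $\cM(\ell)+1/n$ on $[-n,n]$, and use the lower semicontinuity of $\ell$.

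We return to \eqref{SDDE} and put $Y(t):=\int_{[-r,0]}X(t+u)\,a(\dd u)$. By \cite[Corollary 2.2]{BP}, the expansion \eqref{LAQ} holds without remainder, with
\[
 \Delta_T=r_T\int_0^TY(t)\,\bigl(\dd X(t)-\vartheta Y(t)\,\dd t\bigr),\qquad J_T=r_T^2\int_0^TY(t)^2\,\dd t.
\]
Thus $\hh_T$ is the local form of the MLE $\hvartheta_T=\int_0^TY\,\dd X\big/\int_0^TY^2\,\dd t$. Moreover, $\sqrt{J_T}\,(\wh_T-h)$ is the error of $\tvartheta_T$ multiplied by $(\int_0^TY^2\,\dd t)^{1/2}$. We shall use Theorem 3.2 of Benke and Pap \cite{BP} in the following form.

\begin{Thm}\label{BPthm}
If $\vartheta$ is critical, then the model \eqref{SDDE} is LAQ at $\vartheta$ with $r_T=T^{-m-1}$ and
\begin{gather*}
 \Delta=\sum_{\lambda\in\Lambda^*}\int_0^1V_\lambda(s)\,\dd\overline{\cZ_\lambda(s)},\qquad
 J=\sum_{\lambda\in\Lambda^*}\int_0^1|V_\lambda(s)|^2\,\dd s,\\
 V_\lambda(s):=\frac{\kappa_\lambda}{m!}\int_0^s(s-u)^m\,\dd\cZ_\lambda(u).
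\end{gather*}
Here $\cZ_0$ is a real standard Wiener process. For $\Im\lambda>0$, the real and imaginary parts of $\sqrt2\,\cZ_\lambda$ are standard Wiener processes. All these real processes are independent, and $\cZ_{\overline\lambda}=\overline{\cZ_\lambda}$.
\end{Thm}

\section{Local asymptotics of risks}

The first two theorems concern an arbitrary family with one real parameter. We shall refer to the condition
\begin{equation}\label{tail}
 \QQ_0(J\leq\varepsilon)=\oo(\sqrt\varepsilon)\qquad\text{as }\varepsilon\downarrow0,
\end{equation}
which holds, for instance, if $\EE_0(J^{-1/2})<\infty$.

\begin{Thm}\label{converse}
For a one-parameter family which is LAQ at $\vartheta$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The family is LAMN at $\vartheta$.
\item[\rm(ii)] There are estimators $\wh_T$ such that, for every $h\in\RR$, the variable $\sqrt{J_T}\,(\wh_T-h)$ converges in law to $Z$ under $\PP_T^h$.
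\item[\rm(iii)] The limit law of the Wald statistic $J_T(\hh_T-h)^2$ under $\PP_T^h$ is the same for all $h\in\RR$.
\end{enumerate}
If \eqref{tail} holds, then they are also equivalent to
\begin{enumerate}
\item[\rm(iv)] $\cM(\ell)=\EE\ell(Z)$ for every $\ell\in\cL$.
\end{enumerate}
There is an LAQ family with $\QQ_0(J\leq\varepsilon)=\OO(\sqrt\varepsilon)$ which satisfies {\rm(iv)} but not {\rm(i)}.
\end{Thm}

The implications from (i) are classical; the content of the theorem lies in the converses. Note that (ii) and (iii) impose nothing on the joint law of the error and $J_T$, and that in (iv) the estimator may depend on the loss.

\begin{Thm}\label{oneloss}
Let a one-parameter family be LAQ at $\vartheta$, assume \eqref{tail}, and let $\ell\in\cL$.
\begin{enumerate}
\item[\rm(a)] If $\limsup_{T\to\infty}\EE_T^h\,\ell(\sqrt{J_T}\,(\wh_T-h))\leq\EE\ell(Z)$ for every $h\in\RR$, then $\wh_T-\hh_T\to0$ in $\PP_T^0$-probability.
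\item[\rm(b)] Suppose that $\EE_h(J^{-1})$ is finite for all $h$ and that $\inf_h\EE_h(J^{-1})=0$. Then $\cM(\ell)>\EE\ell(Z)$. Moreover, for every $z>0$ there is a $z'>z$ with $\cM(\ell_{z'})>\PP(|Z|>z)$.
\end{enumerate}
\end{Thm}

The last assertion says that an interval of the same length as the Wald interval, or even of a slightly larger multiple of that length, cannot have the nominal coverage locally uniformly, however it is centered.

\begin{Thm}\label{critical}
Let $\vartheta$ be a critical point of \eqref{SDDE}. If $\vartheta$ is tangential, then the model is LAMN at $\vartheta$, and for every $\ell\in\cL$ the MLE attains $\cM(\ell)=\EE\ell(Z)$. If $\vartheta$ is not tangential, then {\rm(i)--(iv)} of Theorem \ref{converse} all fail, and the conclusions of Theorem \ref{oneloss}{\rm(b)} hold. In particular, in this case
\[
 \cM(\ell)>\EE\ell(Z)\qquad\text{for every }\ell\in\cL.
\]
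\end{Thm}

For a one-sided point put $d_\lambda:=|\kappa_\lambda|^2/(2|\Re\kappa_\lambda|)$ and
\begin{equation}\label{gamma}
 \gamma_\vartheta:=\Bigl(\sum_{\lambda\in\Lambda^*}d_\lambda\Bigr)^{-1}\quad\text{if }m=0,\qquad
 \gamma_\vartheta:=\int_0^\infty\prod_{\lambda\in\Lambda^*}\frac1{\cosh\sqrt{\tau d_\lambda}}\;\dd\tau\quad\text{if }m=1.
\end{equation}
For all other critical points put $\gamma_\vartheta:=0$. For $\ell\in\cL$ define
\[
 \rho_\ell(b):=\EE\ell(Z+b)-\EE\ell(Z),\qquad b\in[-\infty,\infty].
\]

\begin{Thm}\label{sumrule}
Let $\vartheta$ be a critical point of \eqref{SDDE}. For every $\ell\in\cL$ and every estimator $\wh$ in the limit experiment,
\begin{multline*}
 \lim_{\varepsilon\downarrow0}\int_\RR\ee^{-\varepsilon|h|}\bigl(R_\ell(\wh,h)-\EE\ell(Z)\bigr)\,\dd h\\
 =\frac{\gamma_\vartheta}2\,\EE\bigl[(Z^2-1)\ell(Z)\bigr]+\int_\RR\EE_h\,\rho_\ell\bigl(\sqrt J\,(\wh-\hh)\bigr)\,\dd h.
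\end{multline*}
The last integral lies in $[0,\infty]$, and it vanishes if and only if $\wh=\hh$ almost surely. In particular, $\hh$ is admissible for each of the risks $R_\ell$.
\end{Thm}

We now drop the random normalization. The \emph{asymptotic mean squared error} of $(\wh_T)$ at $h$ is $\lim_{K\to\infty}\limsup_{T\to\infty}\EE_T^h[K\wedge(\wh_T-h)^2]$. The MLE is \emph{locally asymptotically inadmissible} at $\vartheta$ if some estimator has an asymptotic mean squared error which is at most that of the MLE for all $h$, and smaller for some $h$.

\begin{Thm}\label{adm}
At a critical point $\vartheta$ of \eqref{SDDE}, the MLE is locally asymptotically inadmissible if and only if $\vartheta$ is one-sided. In that case, with the fading direction $\varsigma$ and a suitable $L>0$, the estimator
\[
 \tvartheta_T:=\hvartheta_T-\varsigma\gamma_\vartheta r_T\,\bbone_{\{Lr_T<\varsigma(\hvartheta_T-\vartheta)<\sqrt{r_T}\}}
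\]
has a strictly smaller asymptotic mean squared error than the MLE at every $h\in\RR$.
\end{Thm}

The critical point in this formula is a known constant, since $a$ is known. At any other parameter value at which the MLE is consistent, $\tvartheta_T=\hvartheta_T$ with probability tending to one.

\begin{Cor}\label{AR}
{\rm(a)} In the model $X_k=\theta X_{k-1}+\varepsilon_k$, $X_0=0$, with independent standard normal innovations, we have $\cM(\ell)>\EE\ell(Z)$ at $\theta=1$ for every $\ell\in\cL$.

\noindent{\rm(b)} In the model $\dd X(t)=\theta X(t)\,\dd t+\dd W(t)$, $X(0)=0$, $\theta\in\RR$, the MLE is inadmissible under squared error for every fixed $T>0$.
\end{Cor}

\begin{Rem}
The equivalence of (i), (ii) and (iii) fails for two parameters. Let $\xi_1$ have law $N(h_1,1)$. Given $\xi_1$, let $\xi_2$ have law $N(h_2,1/j)$, where $j=1+\bbone_{\{\xi_1>0\}}$. The log-likelihood is quadratic with $J=\operatorname{diag}(1,j)$, and $J^{1/2}(\xi-h)$ is standard normal for all $h\in\RR^2$. Nevertheless the law of $J$ depends on $h_1$.
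\end{Rem}

\begin{Rem}
All three kinds of critical points occur.

If $a([-r,0])\neq0$, then $\vartheta=0$ is one-sided, with $\gamma_0=2/|a([-r,0])|$. If $a=\delta_{-1}$, then $\vartheta=-\pi/2$ is one-sided, with $\Lambda^*=\{\pm\ii\pi/2\}$ and $\gamma_\vartheta=\pi/2$. By Theorem \ref{sumrule}, the net integrated undercoverage of the Wald interval $\hh\pm z/\sqrt J$ is $\gamma_\vartheta z\varphi(z)$.

Let $a=3\delta_0-4\delta_{-1}+2\delta_{-2}$. Then $\Re\widehat a(\ii\omega)=(2\cos\omega-1)^2$. By the minimum principle $\Re\widehat a>0$ in the open right half-plane, so $\Upsilon_\vartheta$ has no pole there when $\vartheta<0$. For $\vartheta=-5\pi/(3\sqrt3)$ the poles on $\ii\RR$ are $\pm5\pi\ii/3$. They are simple, with $\kappa_\lambda=\mp\ii\sqrt3/(1-4\vartheta)$, so this point is tangential. The mechanism is the exact normality of the frequency estimator for the complex Ornstein--Uhlenbeck process, which goes back to Arat\'o, Kolmogorov and Sinai \cite{AKS}.

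Finally, the zeros of $z+\ee^{-z}$ lie in the open left half-plane. Multiply this function by the rational function, equal to $1$ at infinity, which replaces three conjugate pairs of zeros by triple zeros at $\pm\ii$. By partial fractions the product has the form $z-\widehat a(z)$ for a finite signed measure $a$ on $[-1,0]$. For this measure $\vartheta=1$ is critical with $m=2$, and so it is neither tangential nor one-sided.
\end{Rem}

\section{Proofs}

We work in the limit experiment. For an estimator $\wh$ put
\[
 \sigma:=J^{-1/2},\qquad t_h:=\frac{\hh-h}\sigma,\qquad b:=\frac{\wh-\hh}\sigma,
\]
so that $\sqrt J\,(\wh-h)=t_h+b$. The measures $\QQ_h$ are mutually equivalent, and $\dd\QQ_h/\dd\QQ_0=\varphi(t_h)/\varphi(t_0)$. Hence the $\sigma$-finite measure $\nu:=\int_\RR\QQ_h\,\dd h$ has density $\sigma/\varphi(t_0)$ with respect to $\QQ_0$, and
\begin{equation}\label{nu}
 \dd\QQ_h=\sigma^{-1}\varphi(t_h)\,\dd\nu.
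\end{equation}
The substitution $h=\hh-\sigma t$ shows that, for a jointly measurable random function $f$ which is nonnegative or integrable,
\begin{equation}\label{disint}
 \int_\RR\EE_hf(h)\,\dd h=\int\!\!\int_\RR f(\hh-\sigma t)\,\varphi(t)\,\dd t\,\dd\nu.
\end{equation}

The function $\rho_\ell$ is even and continuous on $[-\infty,\infty]$, and it has bounded derivatives of all orders on $\RR$. For $\ell=\ell_z$ we have $\rho_\ell'(b)=\varphi(z-b)-\varphi(z+b)$ and $\rho_\ell''(0)=2z\varphi(z)$. Taking mixtures, we obtain for each $\ell\in\cL$
\begin{equation}\label{rho}
 \rho_\ell''(0)=\EE[(Z^2-1)\ell(Z)]>0,\qquad\rho_\ell(b)\geq c\,(b^2\wedge1).
\end{equation}
Here and below $c$ and $C$ are positive constants which may change from line to line, and $\sgn0:=1$.

\begin{Lem}\label{laplace}
For every LAQ limit experiment, every estimator $\wh$, every $\ell\in\cL$ and every $\varepsilon>0$,
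\[
 \left|\int_\RR\ee^{-\varepsilon|h|}\Bigl(R_\ell(\wh,h)-\EE\ell(Z)-\EE_h\,\rho_\ell\bigl(b+\varepsilon\sigma\sgn\hh\bigr)\Bigr)\dd h\right|\leq C\|\ell\|\,\omega(\varepsilon),
\]
where $C$ is an absolute constant and
\[
 \omega(\varepsilon):=\EE_0\Bigl[\sigma\min\Bigl\{\varepsilon\sigma,\ \bigl(1+\bigl||t_0|-\varepsilon\sigma\bigr|\bigr)^{-1}\Bigr\}\Bigr].
\]
\end{Lem}

\noindent{\bf Proof.}
Write $y:=t_0=\hh/\sigma$ and $\eta:=\varepsilon\sigma$. By \eqref{disint}, the integral equals $\int I\,\dd\nu$, where
\[
 I:=\int_\RR\ee^{-\eta|y-t|}g(t)\varphi(t)\,\dd t,\qquad g(t):=\ell(t+b)-\EE\ell(Z)-\rho_\ell(b+\eta\sgn y).
\]
Since $\varphi(y)\,\dd\nu=\sigma\,\dd\QQ_0$, it suffices to show that
\begin{equation}\label{Ibound}
 |I|\leq C\|\ell\|\,\varphi(y)\min\bigl\{\eta,\ (1+||y|-\eta|)^{-1}\bigr\}.
\end{equation}
By symmetry we may assume that $y\geq0$. We have $|g|\leq\|\ell\|$. Since $\ee^{\eta t}\varphi(t)$ is proportional to $\varphi(t-\eta)$, we also have $\int\ee^{\eta(t-y)}g(t)\varphi(t)\,\dd t=0$. Substituting $t=y+s$, and subtracting this vanishing integral in the second step, we get
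\[
 \frac I{\varphi(y)}=\int_\RR\ee^{-\eta|s|-ys-s^2/2}g(y+s)\,\dd s
 =-2\int_0^\infty\sinh(\eta s)\,\ee^{-ys-s^2/2}g(y+s)\,\dd s.
\]
Use the first expression if $y\leq\eta$ and the second if $y>\eta$. In both cases the modulus is at most
\[
 2\|\ell\|\int_0^\infty\ee^{-|y-\eta|s-s^2/2}\,\dd s\leq\frac{C\|\ell\|}{1+|y-\eta|}.
\]
If $\eta\leq1$, then $\sinh(\eta s)\leq\eta\sinh s$, so the second expression is also bounded by $C\|\ell\|\eta$. This proves \eqref{Ibound}.
\proofend

\begin{Lem}\label{rigid}
Let $\ell\in\cL$, and let $\wh$ be an estimator in an LAQ limit experiment.
\begin{enumerate}
\item[\rm(a)] If $\QQ_0(J\leq\varepsilon)=\OO(\sqrt\varepsilon)$, then $\sup_hR_\ell(\wh,h)\geq\EE\ell(Z)$.
\item[\rm(b)] If \eqref{tail} holds and $R_\ell(\wh,h)\leq\EE\ell(Z)$ for all $h$, then $\wh=\hh$ almost surely, and $R_\ell(\hh,h)=\EE\ell(Z)$ for almost all $h$.
\end{enumerate}
\end{Lem}

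\noindent{\bf Proof.}
The integral of $(1+|x|)^{-1}$ over an interval of length $\eta$ is at most $2\log(1+\eta)$. Therefore
\begin{align*}
 \frac1\varepsilon\int_\varepsilon^{2\varepsilon}\omega(v)\,\dd v
 &\leq\frac2\varepsilon\,\EE_0\min\{\varepsilon^2\sigma^2,\ \log(1+\varepsilon\sigma)\}
 \leq\frac4\varepsilon\,\EE_0\log(1+\varepsilon^2\sigma^2)\\
 &=\int_0^\infty\frac8{1+s^2}\cdot\frac s\varepsilon\,\QQ_0\Bigl(\sigma>\frac s\varepsilon\Bigr)\,\dd s.
\end{align*}
In (a) the function $x\,\QQ_0(\sigma>x)$ is bounded, and in (b) it also tends to $0$ as $x\to\infty$. So there are $\varepsilon_n\downarrow0$ such that $\omega(\varepsilon_n)$ is bounded in case (a), and tends to $0$ in case (b).

In case (a), Lemma \ref{laplace} and $\rho_\ell\geq0$ give $\frac2{\varepsilon_n}\bigl(\sup_hR_\ell(\wh,h)-\EE\ell(Z)\bigr)\geq-C$, and the claim follows as $n\to\infty$. In case (b), let $\varepsilon=\varepsilon_n\downarrow0$ in Lemma \ref{laplace}. Monotone convergence for the risk term and Fatou's lemma for the term with $\rho_\ell$ yield
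\[
 0\geq\int_\RR\bigl(R_\ell(\wh,h)-\EE\ell(Z)\bigr)\,\dd h\geq\int_\RR\EE_h\,\rho_\ell(b)\,\dd h\geq0.
\]
Both integrals vanish, and \eqref{rho} gives $b=0$ almost surely.
\proofend

\begin{Lem}\label{radon}
If in an LAQ limit experiment the law of $|t_h|$ under $\QQ_h$ is the same for almost all $h$, then LAMN holds.
\end{Lem}

\noindent{\bf Proof.}
Let $\Gamma$ be the common law. Let $\overline\nu$ be the measure on $\RR^2$ which is the sum of the images of $\nu$ under $(\hh,\sigma)$ and under $(\hh,-\sigma)$. Let $\nu_t$ be the image of $\overline\nu$ under $(x,s)\mapsto x+ts$, so that $\nu_{-t}=\nu_t$. By \eqref{disint}, for every bounded interval $I$ and every Borel set $A\subset(0,\infty)$,
\[
 |I|\,\Gamma(A)=\int_A\nu_t(I)\varphi(t)\,\dd t.
\]
Apply this to the intervals with rational endpoints. It follows that for almost all $t$ the measure $\nu_t$ is $c(t)$ times Lebesgue measure, where $c(t):=\nu_t((0,1])$ is locally integrable. Fixing one such $t$, we see that every unit square with sides parallel to the axes has $\overline\nu$-measure at most $c(t)(1+|t|)$.

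Let $f(x)=\int\ee^{\ii\xi x}F(\xi)\,\dd\xi$ and $g(s)=\int\ee^{\ii\zeta s}G(\zeta)\,\dd\zeta$, with $F\in C_c^\infty(\RR\setminus\{0\})$ and $G\in C_c^\infty(\RR)$. The substitution $\zeta=t\xi$ gives
\[
 f(x)g(s)=\int_\RR f_t(x+ts)\,\dd t,\qquad f_t(v):=\int_\RR\ee^{\ii\xi v}|\xi|F(\xi)G(t\xi)\,\dd\xi.
\]
Each $f_t$ is a Schwartz function with integral zero. Moreover, $f_t=0$ for large $|t|$, and $\sup_t\|f_t\|_{L^1}<\infty$. Hence Fubini's theorem applies, and
\[
 \int f(x)g(s)\,\overline\nu(\dd x,\dd s)=\int_\RR c(t)\int_\RR f_t(v)\,\dd v\,\dd t=0.
\]
The complex measure $\int g(s)\,\overline\nu(\,\cdot\,,\dd s)$ has uniformly bounded variation on unit intervals, so it is a tempered distribution. By the last display its Fourier transform is supported by $\{0\}$. Thus it has a polynomial density, which must be constant by the uniform bound. The admissible functions $g$ are dense in the Schwartz space, so $\overline\nu$ is invariant under translations in $x$.

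Consequently the image of $\nu$ under $(\hh,\sigma)$ has the form $\dd x\,\varpi(\dd s)$. By \eqref{nu}, the law of $(\hh,\sigma)$ under $\QQ_0$ is $s^{-1}\varphi(x/s)\,\dd x\,\varpi(\dd s)$. So $\Delta/\sqrt J=\hh/\sigma$ is standard normal and independent of $J$.
\proofend

\begin{Lem}\label{affine}
Let $\ell\in\cL$. Suppose that in an LAQ limit experiment $\EE_h(J^{-1})<\infty$ for all $h$, and $R_\ell(\hh,h)=\EE\ell(Z)$ for almost all $h$. Then $\inf_h\EE_h(J^{-1})>0$.
\end{Lem}

\noindent{\bf Proof.}
Put $N(t):=\int_{-\infty}^t(t-s)\bigl(\ell(s)-\EE\ell(Z)\bigr)\varphi(s)\,\dd s$. The derivative $N'$ is odd, and for $t<0$ it equals $\frac12\operatorname{Cov}(\ell(Z),\ell_{|t|}(Z))>0$. Hence $N$ is even and positive. For $t\leq0$, and thus for all $t$,
\[
 N(t)\leq\|\ell\|\,\varphi(t)\int_0^\infty v\,\ee^{-v^2/2}\,\dd v=\|\ell\|\,\varphi(t).
\]
By \eqref{nu}, the function $U(h):=\int\sigma N(t_h)\,\dd\nu$ satisfies $0<U(h)\leq\|\ell\|\,\EE_h(J^{-1})$. The second weak derivative of $\sigma N(t_h)$ in $h$ is $(\ell(t_h)-\EE\ell(Z))\,\sigma^{-1}\varphi(t_h)$. So by Taylor's formula and Fubini's theorem,
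\[
 U(h+H)-2U(h)+U(h-H)=\int_{-H}^H(H-|v|)\bigl(R_\ell(\hh,h+v)-\EE\ell(Z)\bigr)\,\dd v=0
\]
for all $h\in\RR$ and $H>0$. Thus $(U(nH))_{n\in\ZZ}$ is a positive arithmetic progression, and therefore constant. Hence $\|\ell\|\,\EE_h(J^{-1})\geq U(h)=U(0)>0$ for all $h$.
\proofend

The next two lemmas concern the limit experiment of Theorem \ref{BPthm}. Put $u(h):=\EE_h(J^{-1})$. For the Ornstein--Uhlenbeck process, the bias formula in part (d) below is classical; see Liptser and Shiryaev \cite[Chapter 17]{LS}.

\begin{Lem}\label{moments}
Let $\vartheta$ be critical, and let $k\in\NN$.
\begin{enumerate}
\item[\rm(a)] The function $h\mapsto\EE_h(J^{-k})$ is finite and locally bounded.
\item[\rm(b)] If $\varsigma\in\{-1,1\}$ is not a fading direction, then this function is bounded on $\{h:\varsigma h\geq0\}$.
\item[\rm(c)] If $\vartheta$ is tangential, then the law of $J$ does not depend on $h$. Otherwise $\inf_hu(h)=0$.
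\item[\rm(d)] The function $h\mapsto\EE_h(\hh-h)^2$ is locally bounded, and $u'(h)=\EE_h(\hh-h)$ for all $h$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
By Girsanov's theorem, the processes $\cB_\lambda:=\cZ_\lambda-h\int_0^\cdot V_\lambda\,\dd s$ have under $\QQ_h$ the law which the $\cZ_\lambda$ have under $\QQ_0$; compare \cite{BP21}. Let $K_\lambda$ be the Volterra operator on $L^2([0,1];\CC)$ with kernel $\kappa_\lambda(s-u)^m/m!$, and put $K_{\lambda,h}:=(I-hK_\lambda)^{-1}K_\lambda$. Then $V_\lambda$ is the Wiener integral of the kernel of $K_{\lambda,h}$ with respect to $\cB_\lambda$. Let $s_1(\cdot)\geq s_2(\cdot)\geq\dots$ denote singular values. By the Karhunen--Lo\`eve expansion, the law of $J$ under $\QQ_h$ is that of
\begin{equation}\label{KL}
 \sum_{\lambda\in\Lambda^*}\sum_{i=1}^\infty s_i(K_{\lambda,h})^2Z_{\lambda,i}^2
\end{equation}
with independent standard normal variables $Z_{\lambda,i}$. (A conjugate pair contributes twice the squared modulus of a standard complex normal variable for each $i$, that is, two real squares.)

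The operator $K_\lambda$ is injective, and $K_\lambda=(I-hK_\lambda)K_{\lambda,h}$. Hence
\[
 s_i(K_{\lambda,h})\geq\frac{s_i(K_\lambda)}{1+|h|\,\|K_\lambda\|}>0.
\]
Fix $\lambda$, keep only the first $n:=2k+1$ of its terms in \eqref{KL}, and bound their sum from below by their geometric mean. Since $\EE|Z|^{-2k/n}<\infty$, we obtain
\begin{equation}\label{negmom}
 \EE_h(J^{-k})\leq C\prod_{i=1}^ns_i(K_{\lambda,h})^{-2k/n}\leq C(1+|h|)^{2k}\,\|K_{\lambda,h}\|^{-2k/n}.
\end{equation}
The first inequality proves (a).

Call a direction $\varsigma$ \emph{explosive} if, for some $\lambda\in\Lambda^*$, the equation $z^{m+1}=\varsigma\kappa_\lambda$ has a solution with positive real part. In that case, for $\varsigma h>0$, choose $z$ with $z^{m+1}=h\kappa_\lambda$ and $\Re z=c|h|^{1/(m+1)}$. Fix a smooth function $\chi$ which vanishes near $0$ and equals $1$ on $[\frac12,1]$. Put $v(s):=\chi(s)\ee^{zs}$ and $f:=\kappa_\lambda^{-1}v^{(m+1)}-hv$. Then $K_{\lambda,h}f=v$, and $f$ vanishes on $[\frac12,1]$. Therefore
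\[
 \|f\|\leq C(1+|h|)\,\ee^{\Re z/2},\qquad\|v\|\geq\tfrac12\,\ee^{3\Re z/4}.
\]
So $\|K_{\lambda,h}\|$ grows faster than any power of $|h|$, and \eqref{negmom} gives $\EE_h(J^{-k})\to0$ as $\varsigma h\to\infty$.

If $m=0$ and $\Re\kappa_\lambda=0$, then $K_{\lambda,h}$ has kernel $\kappa_\lambda\ee^{h\kappa_\lambda(s-u)}$ and is unitarily equivalent to $K_\lambda$. Its singular values do not depend on $h$, so $\EE_h(J^{-k})$ is bounded on $\RR$ by \eqref{negmom}. In the tangential case this applies to every $\lambda$, so the law of \eqref{KL} does not depend on $h$.

If $m\geq2$, then both directions are explosive. If $m=1$, then each direction is explosive or fading. If $m=0$, then a direction which is neither explosive nor fading can exist only when $\Re\kappa_\lambda=0$ for some $\lambda$. This proves (b). Unless $\vartheta$ is tangential, at least one direction is explosive, which completes (c).

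Under $\QQ_h$, the variable $M:=\Delta-hJ=\sum_\lambda\int_0^1V_\lambda\,\dd\overline{\cB_\lambda}$ belongs to the second Wiener chaos. Its variance $\EE_hJ$ is locally bounded in $h$. Hence $\EE_hM^4$ is locally bounded, and $\EE_h\ee^{c|M|}<\infty$ for some $c=c(h)>0$. Since $\hh-h=M/J$, the first claim of (d) follows from (a). These moment bounds also allow us to differentiate $u(h+v)=\EE_h(J^{-1}\ee^{vM-v^2J/2})$ at $v=0$ under the expectation, which gives the second claim.
\proofend

\begin{Lem}\label{fading}
If $\varsigma$ is a fading direction, then, as $\varsigma h\to\infty$,
\[
 u(h)/|h|\to\gamma_\vartheta,\qquad u'(h)\to\varsigma\gamma_\vartheta,\qquad\EE_h(J^{-2})=\OO(h^2).
\]
\end{Lem}

\noindent{\bf Proof.}
Here $m\in\{0,1\}$. For $\mu>0$ let $x$ solve $\dd x^{(m)}=-\mu x\,\dd s+\dd W$ with zero initial values. For $w>0$ define $D(\mu,w)$ by $\EE\exp(-\frac w2\int_0^1x^2\,\dd s)=D(\mu,w)^{-1/2}$.

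Let $h=\varsigma H$ with $H>0$. The singular values of $K_{\lambda,h}$ are $|\kappa_\lambda|$ times those of the solution operator of this equation with $\mu=H|\Re\kappa_\lambda|$. For $m=1$ this is immediate, and for $m=0$ it follows by conjugating with the multiplication by $\ee^{\ii hs\Im\kappa_\lambda}$. By \eqref{KL},
\begin{equation}\label{Phi}
 \Phi(H,s):=\EE_h\ee^{-sJ}=\prod_{\lambda\in\Lambda^*}D\bigl(H|\Re\kappa_\lambda|,\,2s|\kappa_\lambda|^2\bigr)^{-1/2}.
\end{equation}
Put
\[
 q:=\sqrt{\mu^2+w},\qquad\alpha:=\sqrt{\frac{q-\mu}2},\qquad\beta:=\sqrt{\frac{q+\mu}2},\qquad p:=\frac{\alpha^2}q\in\Bigl(0,\frac12\Bigr).
\]
We claim that
\begin{equation}\label{D}
 D=(1-p)F(\alpha)+pG(\beta),\qquad
 (F(\alpha),G(\beta)):=\begin{cases}(\ee^{2\alpha^2},\ \ee^{-2\beta^2}),&m=0,\\(\cosh^2\alpha,\ \cos^2\beta),&m=1.\end{cases}
\end{equation}

We use the classical Cameron--Martin formula for linear systems (see, e.g., Kleptsyna and Le Breton \cite{KL}), with its Riccati equation written as a linear system. It states that if $\dd\xi=A\xi\,\dd s+v\,\dd W$, $\xi(0)=0$, and $S$ is positive semidefinite, then
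\[
 \EE\exp\Bigl(-\frac12\int_0^1\xi^\top S\xi\,\dd s\Bigr)=\bigl(\ee^{\tr A}\det\Pi(1)\bigr)^{-1/2},
\]
where $\Xi'=A\Xi+vv^\top\Pi$, $\Pi'=S\Xi-A^\top\Pi$, $\Xi(0)=0$ and $\Pi(0)=I$. For $m=0$ it gives $D=\ee^{-\mu}(\cosh q+\frac\mu q\sinh q)$, which is \eqref{D}.

For $m=1$ take $\xi=(x,x')^\top$, so that $\tr A=0$. Corresponding columns $(x_1,x_2)$ of $\Xi$ and $(y_1,y_2)$ of $\Pi$ satisfy
\[
 x_1'=x_2,\qquad x_2'=-\mu x_1+y_2,\qquad y_1'=wx_1+\mu y_2,\qquad y_2'=-y_1.
\]
Thus $f:=y_2+\ii\sqrt w\,x_1$ solves $f''=\zeta^2f$ with $\zeta:=\alpha+\ii\beta$, and $f(0)$ and $f'(0)$ are real. Since $(y_2,-y_1)=\Re(f,f')$, we get
\[
 \det\Pi(1)=(\Re\cosh\zeta)^2-\Re(\zeta^{-1}\sinh\zeta)\,\Re(\zeta\sinh\zeta)=\frac{\beta^2\cosh^2\alpha+\alpha^2\cos^2\beta}q,
\]
which is again \eqref{D}.

For fixed $w$ we have $\partial_\mu\alpha=-\alpha/(2q)$, $\partial_\mu\beta=\beta/(2q)$ and $\partial_\mu p=-2p(1-p)/q$. Therefore
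\begin{equation}\label{dD}
 -q\,\partial_\mu D=\tfrac12(1-p)\,\alpha F'(\alpha)-\tfrac12p\,\beta G'(\beta)-2p(1-p)\bigl(F(\alpha)-G(\beta)\bigr).
\end{equation}
In both cases $0\leq G\leq1$, the derivative $G'$ is bounded, $p\beta\leq\min\{\alpha,\alpha^2/\beta\}$, and $D\geq\frac12F(\alpha)\geq\frac12\cosh^2\alpha$. Hence $|\mu\,\partial_\mu\log D|\leq C(1+\alpha^2)$.

Now put $s=H\tau$ in \eqref{Phi}. In the factor with index $\lambda$,
\[
 \alpha^2=\frac{2\tau d_\lambda}{1+\sqrt{1+4\tau d_\lambda/\mu}}.
\]
This increases to $\tau d_\lambda$ as $H\to\infty$, and it is at least $c\sqrt\tau$ for $H,\tau\geq1$. Consequently, for $H\geq1$,
\begin{equation}\label{dom}
 \Phi(H,H\tau)+H\,|(\partial_H\Phi)(H,H\tau)|\leq C(1+\tau)\,\ee^{-c\tau^{1/4}}.
\end{equation}
For fixed $\tau$ and $H\to\infty$ we have $\mu/q\to1$, $p\to0$ and $p\beta\to0$. By \eqref{D} and \eqref{dD},
\[
 \Phi(H,H\tau)\to\Phi_\infty(\tau):=\prod_{\lambda\in\Lambda^*}F\bigl(\sqrt{\tau d_\lambda}\bigr)^{-1/2},\qquad
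 H\,(\partial_H\Phi)(H,H\tau)\to-\tau\Phi_\infty'(\tau).
\]
By \eqref{gamma} and an integration by parts, both limits have integral $\gamma_\vartheta$ over $(0,\infty)$. Finally,
\[
 u(\varsigma H)=\int_0^\infty\Phi(H,s)\,\dd s,\qquad\EE_{\varsigma H}(J^{-2})=\int_0^\infty s\,\Phi(H,s)\,\dd s.
\]
The bound \eqref{dom} allows us to differentiate the first integral in $H$. After the substitution $s=H\tau$, all three assertions follow by dominated convergence.
\proofend

\noindent{\bf Proof of Theorem \ref{converse}.}
Under (i), the variable $t_h$ is standard normal under $\QQ_h$ for every $h$. By Le Cam's third lemma, $\sqrt{J_T}\,(\hh_T-h_T)$ then converges in law to $Z$ under $\PP_T^{h_T}$ whenever $h_T$ converges. This gives (ii) and (iii). Since each $\ell\in\cL$ is bounded and has only countably many discontinuities, it also shows that the risk of $\hh_T$ tends to $\EE\ell(Z)$ locally uniformly in $h$. Thus $\cM(\ell)\leq\EE\ell(Z)$. Under \eqref{tail} the reverse inequality follows from Lemmas \ref{transfer} and \ref{rigid}(a), so (iv) holds.

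The limit law in (iii) is that of $t_h^2$ under $\QQ_h$. Hence (iii) implies (i) by Lemma \ref{radon}.

Assume (ii). By Lemma \ref{transfer} there is an $\wh$ such that $t_h+b$ is standard normal under every $\QQ_h$. In particular, $b$ is almost surely finite. By \eqref{nu}, for all $v,h\in\RR$,
\[
 1=\ee^{-v^2/2}\,\EE_h\,\ee^{v(t_h+b)}=\int\ee^{vb}\,\sigma^{-1}\varphi(t_h-v)\,\dd\nu.
\]
Let $v>0$ and $A_n:=\{b\geq1/n,\ |\hh|\leq n,\ \sigma\leq n\}$. Integrate the identity over $|h|\leq n(v+2)$. On $A_n$, this range contains all $h$ with $|t_h-v|\leq1$. Therefore
\[
 2n(v+2)\geq\ee^{v/n}\,\PP(|Z|\leq1)\,\nu(A_n).
\]
Letting $v\to\infty$ gives $\nu(A_n)=0$ for every $n$, so $b\leq0$ almost surely. Negative values of $v$ give $b\geq0$ in the same way. Thus $t_h$ is standard normal under every $\QQ_h$, and Lemma \ref{radon} yields (i).

Assume (iv) and \eqref{tail}. Apply Lemmas \ref{transfer} and \ref{rigid}(b) to $\ell_z$ for each rational $z>0$. For almost all $h$ we obtain $\QQ_h(|t_h|>z)=\PP(|Z|>z)$ for all these $z$ simultaneously. Again Lemma \ref{radon} yields (i).

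It remains to construct the example. Let $\psi(t):=(1-2t^2)\ee^{-t^2/2}$, let $\mathcal Ff(\xi):=\int\ee^{-\ii\xi x}f(x)\,\dd x$, and put
\[
 n(x,s):=\frac1{4\pi^2}\int_\RR|\xi|\,\mathcal F\varphi(\xi)\,\mathcal F\psi(s\xi)\,\ee^{\ii\xi x}\,\dd\xi.
\]
This function is real and even in $s$, and $|n(x,s)|\leq C/(1+s^2)$. Fourier inversion gives $\int_\RR n(h+st,s)\,\dd s=\varphi(h)\psi(t)$. For a sufficiently small $c_0>0$,
\[
 \QQ_h(\dd x,\dd s):=\frac1s\,\varphi\Bigl(\frac{x-h}s\Bigr)\Bigl(\frac2{\pi(1+s^2)}+c_0\,n(x,s)\Bigr)\dd x\,\dd s
\]
is a positive measure on $\RR\times(0,\infty)$. Its image under $|x-h|/s$ has density $\varphi(t)(2+c_0\varphi(h)\psi(t))$ on $(0,\infty)$. Hence
\begin{equation}\label{example}
 \QQ_h\bigl(|x-h|\leq zs\bigr)=\PP(|Z|\leq z)+\frac{c_0\,\varphi(h)}{\sqrt{2\pi}}\,z\,\ee^{-z^2},\qquad z>0.
\end{equation}
In particular, each $\QQ_h$ is a probability measure. The family $\PP_{\theta,T}:=\QQ_{T\theta}$ is LAQ at $0$, with $r_T=1/T$, $\Delta=x/s^2$ and $J=s^{-2}$, and $\QQ_0(J\leq\varepsilon)=\OO(\sqrt\varepsilon)$. By \eqref{example}, statement (iii) fails, and hence so does (i). Also by \eqref{example}, $R_\ell(\hh,h)\leq\EE\ell(Z)$ for all $\ell\in\cL$ and all $h$. Together with Lemmas \ref{transfer} and \ref{rigid}(a), this gives (iv).
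\proofend

\noindent{\bf Proof of Theorem \ref{oneloss}.}
In (a), every subsequential limit $\wh$ provided by Lemma \ref{transfer} satisfies $R_\ell(\wh,\cdot)\leq\EE\ell(Z)$. It therefore equals $\hh$ by Lemma \ref{rigid}(b). The continuous mapping theorem gives $\wh_T-\hh_T\to0$ in probability.

In (b), Lemmas \ref{rigid}(b) and \ref{affine} show that, whatever the loss $\ell\in\cL$, no estimator in the limit experiment satisfies $R_\ell(\wh,\cdot)\leq\EE\ell(Z)$. By Lemma \ref{transfer}, $\cM(\ell)>\EE\ell(Z)$.

Suppose that $\cM(\ell_{z+1/n})\leq\PP(|Z|>z)$ for all $n$. Choose $T_n\geq n$ and estimators whose risk for $\ell_{z+1/n}$ is at most $\PP(|Z|>z)+1/n$ on $[-n,n]$. A subsequential limit $\wh$ satisfies $R_{\ell_{z'}}(\wh,\cdot)\leq\PP(|Z|>z)$ for every $z'>z$. By monotone convergence the same holds for $z'=z$, which we have just excluded.
\proofend

\noindent{\bf Proof of Theorem \ref{critical}.}
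Condition \eqref{tail} holds by Lemma \ref{moments}(a). If $\vartheta$ is tangential, then LAMN holds by Lemma \ref{moments}(c), and the first paragraph of the proof of Theorem \ref{converse} shows that the MLE attains the bound. Otherwise, Lemma \ref{moments}(a) and (c) verify the hypotheses of Theorem \ref{oneloss}(b). Hence (iv) fails, and by Theorem \ref{converse} so do (i)--(iii).
\proofend

\noindent{\bf Proof of Theorem \ref{sumrule}.}
For a random variable $f\geq0$ write $\langle f\rangle_\varepsilon:=\int_\RR\ee^{-\varepsilon|h|}\,\EE_hf\,\dd h$, $\varepsilon\geq0$. Put $\eta:=\varepsilon\sigma\sgn\hh$. Since $\omega(\varepsilon)\leq\varepsilon u(0)\to0$, Lemma \ref{laplace} and \eqref{rho} reduce the formula to
\begin{equation}\label{goal}
 \lim_{\varepsilon\downarrow0}\langle\rho_\ell(b+\eta)\rangle_\varepsilon=\tfrac12\rho_\ell''(0)\,\gamma_\vartheta+\langle\rho_\ell(b)\rangle_0.
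\end{equation}
If $\langle\rho_\ell(b)\rangle_0=\infty$, this follows from Fatou's lemma. So assume that this quantity is finite. Then $\langle b^2\wedge1\rangle_0<\infty$ by \eqref{rho}, and $\langle\rho_\ell(b)\rangle_\varepsilon\to\langle\rho_\ell(b)\rangle_0$ by monotone convergence.

By Lemmas \ref{moments} and \ref{fading},
\[
 \langle\eta^2\rangle_\varepsilon=\varepsilon^2\int_\RR\ee^{-\varepsilon|h|}u(h)\,\dd h\to\gamma_\vartheta,\qquad
 \langle\eta^4\rangle_\varepsilon\leq C\varepsilon^4\int_\RR\ee^{-\varepsilon|h|}(1+h^2)\,\dd h\to0.
\]
As $|\rho_\ell(\eta)-\frac12\rho_\ell''(0)\eta^2|\leq C\eta^4$, it follows that $\langle\rho_\ell(\eta)\rangle_\varepsilon\to\frac12\rho_\ell''(0)\gamma_\vartheta$.

Since $\rho_\ell'$ and $\rho_\ell''$ are bounded and $\rho_\ell(0)=0$,
\[
 |\rho_\ell(b+\eta)-\rho_\ell(b)-\rho_\ell(\eta)|\leq C\,(|b|\wedge1)\,|\eta|.
\]
For every $L>0$, the Cauchy--Schwarz inequality gives
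\[
 \bigl\langle(|b|\wedge1)|\eta|\bigr\rangle_\varepsilon\leq\varepsilon\int_{-L}^L\EE_h\sigma\,\dd h+\Bigl(\int_{|h|>L}\EE_h(b^2\wedge1)\,\dd h\Bigr)^{1/2}\langle\eta^2\rangle_\varepsilon^{1/2}.
\]
Letting first $\varepsilon\downarrow0$ and then $L\to\infty$, we see that the left-hand side tends to $0$. This proves \eqref{goal}. The remaining assertions follow from \eqref{rho}.
\proofend

\noindent{\bf Proof of Theorem \ref{adm}.}
The asymptotic mean squared error of the MLE is $\EE_h(\hh-h)^2$, which is finite by Lemma \ref{moments}(d).

Suppose first that $\vartheta$ is not one-sided. Then $\sup_h\EE_h\sigma^4<\infty$ by Lemma \ref{moments}(b). Let $(\wh_T)$ be at least as good as the MLE at every $h$, let $\wh$ be a subsequential limit, and put $d:=\wh-\hh$. Then $\EE_h(\wh-h)^2\leq\EE_h(\hh-h)^2$. Hence $\EE_hd^2$ is locally bounded, and
\[
 \EE_hd^2\leq-2\,\EE_h[d\,(\hh-h)],\qquad h\in\RR.
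\]
The density $q_h:=\dd\QQ_h/\dd\QQ_0$ satisfies $(\hh-h)q_h=\sigma^2\partial_hq_h$. Multiply the last inequality by $g(h)^2$, where $g\in C_c^1(\RR)$, and integrate by parts in $h$. This gives
\[
 \int g^2\,\EE_hd^2\,\dd h\leq4\int gg'\,\EE_h(d\,\sigma^2)\,\dd h.
\]
By the Cauchy--Schwarz inequality,
\[
 \int g^2\,\EE_hd^2\,\dd h\leq16\int(g')^2\,\EE_h\sigma^4\,\dd h\leq C\int(g')^2\,\dd h.
\]
Take $g(h)=g_0(h/n)$ with $g_0(0)=1$, and let $n\to\infty$. Fatou's lemma gives $d=0$ almost surely. So $\wh_T-\hh_T\to0$ in probability under every $\PP_T^h$, and the two asymptotic mean squared errors coincide.

Now let $\vartheta$ be one-sided. Reversing the sign of $h$ if necessary, we may assume that $\varsigma=1$. Write $\gamma:=\gamma_\vartheta>0$. By Lemmas \ref{moments}(d) and \ref{fading}, we can choose $L>0$, not an atom of the law of $\hh$, such that
\[
 \EE_h(\hh-h)>\gamma/2\qquad\text{for all }h\geq L-\gamma.
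\]
The event $A:=\{\hh>L\}$ has positive probability under $\QQ_L$, and hence under every $\QQ_h$. For $\wh:=\hh-\gamma\bbone_A$,
\begin{equation}\label{gain}
 \EE_h(\wh-h)^2-\EE_h(\hh-h)^2=\gamma\,\QQ_h(A)\,\bigl(\gamma-2\,\EE_h(\hh-h\mid A)\bigr).
\end{equation}
The conditional expectation is at least $\EE_h(\hh-h)$, and it is also at least $L-h$. For each $h$, one of these two numbers exceeds $\gamma/2$. Thus \eqref{gain} is negative for every $h\in\RR$. Finally, since $r_T^{-1/2}\to\infty$, the local form of $\tvartheta_T$ converges in law under $\PP_T^h$ to $\wh$ under $\QQ_h$. Its asymptotic mean squared error is therefore $\EE_h(\wh-h)^2$.
\proofend

\noindent{\bf Proof of Corollary \ref{AR}.}
For $a=\delta_0$ and $\vartheta=0$ we have $m=0$, $\Lambda^*=\{0\}$ and $\kappa_0=1$. This point is one-sided, and $(\Delta,J)=(\int_0^1\cZ_0\,\dd\cZ_0,\int_0^1\cZ_0^2\,\dd s)$. The Gaussian AR(1) model is LAQ at $1$ with scaling $1/n$ and the same limit; see \cite{GW,Jeg95}. So (a) follows from Lemma \ref{moments} and Theorem \ref{oneloss}(b). By Brownian scaling, the model in (b), observed on $[0,T]$, is exactly this limit experiment with $h=T\theta$. So (b) follows from \eqref{gain}.
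\proofend

\end{document}
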